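\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}[thm]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}

\begin{document}
\title{A Critical Number of Measurement Vectors for the Noise Gain of Two-Stage Subspace Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-stage orthogonal Subspace Matching Pursuit (TSMP) greedily selects $m-1$ columns of an $m\times n$ sensing matrix, solves a least squares problem on them, and keeps the largest rows of the solution. This least squares problem is almost square, and its columns were chosen by looking at the noise. We determine how much it amplifies the noise, for Gaussian matrices with $n$ polynomial in $m$ and with the number $r$ of measurement vectors of order $\ln m$. The selected matrix is always ill-conditioned: it would amplify independent noise by $m^{1+o(1)}$. Its effect on the actual noise has a phase transition at
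\[
r_c=\frac{2}{1-\ln 2}\ln\frac nm\approx 6.52\ln\frac nm .
\]
Below $r_c$ the noise gain converges to the constant $\theta/(\theta-2)$, where $\theta>1$ solves $r(\theta-1-\ln\theta)=2\ln(n/m)$. Above $r_c$ it equals $m^{\zeta+o(1)}$, with an explicit exponent $\zeta$ that increases from $0$ to $1$. Additional measurement vectors therefore make the second stage less stable. Above $r_c$ there is a polynomially wide range of signal-to-noise ratios in which the first stage finds the support and the second stage loses it.
\end{abstract}

\section{Introduction}
Joint sparse recovery is the problem of finding a matrix $X_0$ with $k$ nonzero rows from $Y=\Phi X_0+W$, where $\Phi$ is a known $m\times n$ matrix and $W$ is noise. The $r$ columns of $Y$ are the measurement vectors. The guarantees for subspace methods improve as the rank of the data grows \cite{DE,LBJ,KLY,BD}. This paper concerns a step of one such method for which the opposite happens.

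\subsection{Two-stage pursuit}
The rank aware algorithm of Davies and Eldar \cite{DE}, whose noisy version is called Orthogonal Subspace Matching Pursuit (OSMP) \cite{LBJ}, selects $k$ columns one at a time. A single wrong selection makes it fail. Kim and Chung \cite{KC} proposed TSMP, which continues until it has a set $\Omega_c$ of $m-1$ columns, computes $\Phi_{\Omega_c}^\dagger Y$, and keeps the largest rows. Without noise the extra columns do no harm, since their coefficients vanish whenever $\Omega_c$ contains the support.

\subsection{The noise gain of the second stage}
With noise, the error of the second stage is $\Phi_{\Omega_c}^\dagger W$. The guarantee in \cite[Theorem VIII.4]{KC} bounds it through the smallest singular value of $\Phi_{\Omega_c}$, which is not estimated there. The same paper suggests the typical row norm of this error as a pruning threshold and leaves its value open. We ask how large this error is and how it depends on $r$.

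For a fixed set $J$ of $m-1$ Gaussian columns, $\|\Phi_J^\dagger W\|_F^2$ is of order $m$ times the noise variance per measurement vector. This calculation does not apply to $\Omega_c$. Once the support has been found, the residual is pure noise, and every further column is selected because it correlates with that noise.

\subsection{Comparison to earlier work}
The analyses in \cite{LBJ,KLY,BD} concern algorithms that select $k$ indices. The noise bounds of Kim, Wang, Nguyen and Shim \cite{SSMP} allow more indices, but rest on restricted isometry conditions, which fail for sets of $m-1$ columns.

In regression, the blow-up of least squares on a fixed, almost square design is the peak of the double descent curve \cite{BF,BHX}. For designs chosen from the data, Muthukumar, Vodrahalli, Subramanian and Sahai \cite{MVSS} and Chatterji and Long \cite{CL} gave lower bounds on the error of sparse interpolators, and Wang, Donhauser and Yang \cite{WDY} found the exact rate for basis pursuit. These results treat one measurement vector. We know of no earlier result on almost square systems selected jointly for many measurement vectors, or on a transition in their number.

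\subsection{Our contributions}
\begin{itemize}
\item The singular value left open in \cite{KC} is $m^{-1/2+o(1)}$ (Theorem \ref{thm:sv}). To this accuracy, greedy selection does not improve the conditioning.
\item Nevertheless the noise gain is bounded below a critical number of measurement vectors. We find this number, the limit of the gain below it, and the growth exponent above it (Theorem \ref{thm:main}). We also find the gain when the selection is stopped earlier (Theorem \ref{thm:path}).
\item Above the critical number, TSMP fails on signals that OSMP recovers (Corollary \ref{cor:prune}). This reverses their order in the noiseless case.
\end{itemize}
The main difficulty is that the residual is an $r$-dimensional object, and one slowly decaying direction could dominate the gain. We show that the selection shrinks every direction at nearly the average rate or faster.

\subsection{Organization of this paper}
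Sections \ref{sec:not}--\ref{sec:alg} give the notation, the model and the algorithm. Section \ref{sec:main} states the results. Section \ref{sec:noise} states three propositions on greedy selection from which they follow, and Section \ref{sec:disc} discusses their meaning and limits. The proofs are in the appendices.

\section{Notation}\label{sec:not}
For a matrix $A$, we write $A_J$ and $A^J$ for the submatrices with columns and rows in $J$, $\mathcal R(A)$ for the range, $A^\dagger$ for the pseudoinverse, and $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms. The Euclidean norm of a vector is $|x|$. The projections onto a subspace $S$ and its orthogonal complement are $P_S$ and $P_S^\perp$. Standard Gaussian measure is denoted by $\gamma$.

Limits are taken as $m\to\infty$, and ``w.h.p.'' means with probability tending to one. Positive constants $c,C$ may change from line to line and depend only on the fixed parameters. All $o(1)$ terms are uniform in the time indices and vectors involved.

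\section{Formulation}
The entries of $\Phi=[\phi_1,\dots,\phi_n]\in\R^{m\times n}$ are i.i.d.\ $\mathcal N(0,1)$. The entries of $W\in\R^{m\times r}$ are i.i.d.\ $\mathcal N(0,\sigma_w^2)$, with $\sigma_w>0$, and are independent of $\Phi$. The signal $X_0\in\R^{n\times r}$ is deterministic. Its support is $\Omega$, with $|\Omega|=k$, and $x_{\min}$ is the smallest norm of a nonzero row. We assume throughout that
\begin{equation}\label{eq:regime}
\frac{\ln(n/m)}{\ln m}\to a\in(0,\infty),\qquad \frac r{\ln m}\to\rho\in(0,\infty),
\end{equation}
and that, for a sufficiently large constant $C_0=C_0(a,\rho)$,
\begin{equation}\label{eq:signal}
m\ge C_0k\ln n,\qquad x_{\min}^2\ge C_0\sigma_w^2\,\frac{r\ln n}{m}.
\end{equation}
Condition \eqref{eq:signal} ensures that the first stage finds the support. Nothing is assumed about the rank of $X_0$.

\begin{defn}
For $0\le z\le1$, let $\theta(z)>1$ solve $\theta-1-\ln\theta=2(a+z)/\rho$. Put
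\[
\theta_0:=\theta(0),\qquad \rho_c:=\frac{2a}{1-\ln2},\qquad \zeta:=\int_0^1\max\{2-\theta(z),0\}\,dz .
\]
\end{defn}
Thus $\theta_0>2$ if and only if $\rho<\rho_c$, and $\zeta>0$ if and only if $\rho>\rho_c$.

\section{Algorithm description}\label{sec:alg}
We use the default signal subspace $\mathcal R(Y)$ of \cite{KC}.

\subsection{First stage}
Starting from $\Gamma=\emptyset$, repeatedly add to $\Gamma$ an index $i\notin\Gamma$ that maximizes the \emph{score}
\begin{equation}\label{eq:rule}
\frac{|P_{\mathcal R(PY)}\phi_i|^2}{|P\phi_i|^2},\qquad P=P^\perp_{\mathcal R(\Phi_\Gamma)} .
\end{equation}
OSMP returns $\Gamma$ after $k$ steps. TSMP takes $m-1$ steps and calls the result $\Omega_c$. Ties are broken uniformly at random. Almost surely they occur only when $|\Gamma|\ge m-r$, and then all scores equal one.

\subsection{Second stage}
Let $\bar X^{\Omega_c}=\Phi_{\Omega_c}^\dagger Y$, and set the other rows of $\bar X$ to zero. TSMP$_1$ returns the indices of the $k$ largest rows of $\bar X$. TSMP$_2$ returns those whose norm exceeds a threshold $\kappa$.

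\begin{defn}
The \emph{noise gain} is $\G:=\|\bar X-X_0\|_F^2/(r\sigma_w^2)$. For $0<x<1$, $\G(x)$ is the same quantity when the first stage is stopped after $\lfloor(1-x)m\rfloor$ steps.
\end{defn}

\section{Performance analysis}\label{sec:main}
\subsection{The first stage}
The first statement is a preliminary. It adapts an argument of Tropp and Gilbert \cite{TG}.

\begin{prop}\label{prop:first}
W.h.p.\ the first $k$ selected indices form $\Omega$. In particular, OSMP recovers $\Omega$.
\end{prop}
\begin{proof} See Appendix \ref{app:first}. \end{proof}

\begin{thm}\label{thm:sv}
For every $\rho$, w.h.p.\ $\sigma_{\min}(\Phi_{\Omega_c})=m^{-1/2+o(1)}$ and $\|\Phi_{\Omega_c}^\dagger\|_F^2=m^{1+o(1)}$.
\end{thm}
\begin{proof} See Appendix \ref{app:main}. \end{proof}

\subsection{The second stage}
For noise independent of $\Phi_{\Omega_c}$, the mean gain would be $\|\Phi_{\Omega_c}^\dagger\|_F^2$. The actual gain is given by our main result.

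\begin{thm}\label{thm:main}
The following limits hold in probability.
\begin{enumerate}[(a)]
\item If $\rho<\rho_c$, then $\G\to\theta_0/(\theta_0-2)$.
\item If $\rho\ge\rho_c$, then $\G\to\infty$ and $\ln\G/\ln m\to\zeta$.
\end{enumerate}
\end{thm}
\begin{proof} See Appendix \ref{app:main}. \end{proof}

\begin{rem}
For $\rho>\rho_c$, a change of variables gives
\[
\zeta=\frac\rho2\Big[3\theta-\frac{\theta^2}2-2\ln\theta\Big]_{\theta=\theta_0}^{\min\{2,\theta(1)\}} .
\]
This increases from $0$ to $1$ as $\rho$ increases from $\rho_c$ to $\infty$. For $n=m^2$, we have $\rho_c\approx6.52$, and $\rho=20$ gives $\zeta\approx0.35$. The root mean square row norm of $\Phi_{\Omega_c}^\dagger W$, the noise level relevant to the choice of $\kappa$, is $\sigma_w\sqrt{r\G/(m-1)}$ when $\Omega\subseteq\Omega_c$.
\end{rem}

\begin{thm}\label{thm:path}
For every $\rho$ and every fixed $x\in(0,1)$, in probability,
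\[
\G(x)\to\theta_0\int_x^1y^{\theta_0-3}\,dy .
\]
\end{thm}
\begin{proof} See Appendix \ref{app:main}. \end{proof}

\begin{rem}
As $\rho\to\infty$ we have $\theta_0\to1$, and the limit becomes $(1-x)/x$. This is the classical curve for columns chosen independently of the data \cite{BF,BHX}.
\end{rem}

\subsection{Consequences for support recovery}
\begin{cor}\label{cor:prune}
Fix $\delta>0$ and an integer $j\ge1$.
\begin{enumerate}[(a)]
\item TSMP$_1$ recovers $\Omega$ w.h.p.\ if $x_{\min}^2\ge\sigma_w^2m^{\zeta+\delta}$. For $\rho<\rho_c$ it suffices that $x_{\min}^2\ge5r\sigma_w^2\theta_0/(\theta_0-2)$.
\item Let $\rho>\rho_c$ and $\delta<\zeta$. Suppose that at least $j$ nonzero rows of $X_0$ have squared norm at most $\sigma_w^2m^{\zeta-1-\delta}$. Then TSMP$_1$, and TSMP$_2$ with any threshold, recover $\Omega$ with probability at most $2^{-j}+o(1)$.
\end{enumerate}
\end{cor}
\begin{proof} See Appendix \ref{app:prune}. \end{proof}

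\begin{rem}
By Theorem \ref{thm:sv}, the condition of \cite[Theorem VIII.4]{KC} requires $x_{\min}^2\ge\sigma_w^2m^{1-o(1)}$. Part (a) improves on it by a power of $m$ for every $\rho$. Part (b) is compatible with \eqref{eq:signal}, which only requires $x_{\min}^2\ge\sigma_w^2m^{-1+o(1)}$. If the number of rows in (b) tends to infinity, then w.h.p.\ OSMP succeeds and TSMP fails.
\end{rem}

\section{Greedy selection on pure noise}\label{sec:noise}
\subsection{Some definitions}
Put $M=m-k$ and $N=n-k$. After $\Omega$ has been selected, the algorithm works in $\R^M$ with $N$ standard Gaussian columns and an independent $r$-dimensional subspace $S$. We fix $S$ and an orthonormal basis $H$ of it. Let $\psi_0,\dots,\psi_{M-2}$ be the columns selected by \eqref{eq:rule} with $H$ in place of $Y$.

Let $P_t$ be the projection onto the orthogonal complement of $\psi_0,\dots,\psi_{t-1}$. Its rank is $d_t:=M-t$. Put $q_t=P_t\psi_t/|P_t\psi_t|$. Let $S_t=P_tS$, with orthonormal basis $H_t$ and projection $\Pi_t$. Almost surely $\dim S_t=\min\{r,d_t\}$. The score of $x$ at time $t$ is $|\Pi_tx|^2/|P_tx|^2$. For $s\le t$, the matrix
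\[
E_{s,t}:=H_s^\top(I-P_t)H_s
\]
records how much of each direction of $S_s$ is absorbed between times $s$ and $t$.

Put $L=\ln M$, $D=L^6$ and $\varepsilon=L^{-0.95}$. Let $h(y)=\frac12(y-r-r\ln(y/r))$. Chernoff's bound and Stirling's formula give
\begin{equation}\label{eq:tail}
cL^{-1}e^{-h(y)}\le\PP(\chi_r^2\ge y)\le e^{-h(y)}\qquad(r\le y\le CL).
\end{equation}
For $1\le d\le M$, define $\tau(d)>r$ by $h(\tau(d))=\ln(N/d)$, and put $\tau_t=\tau(d_t)$. By \eqref{eq:regime}, $\tau(M^{1-z})/r\to\theta(z)$ uniformly in $z$. In particular $r$, $\tau(d)$ and $\tau(d)-r$ are all of order $L$. Moreover $c\le h'\le\frac12$ within distance $o(L)$ of $\tau(d)$, and $\tau(d)$ changes by $O(1)$ when $d$ is halved.

\begin{defn}
Let $t_0=0$ and $t_{i+1}=t_i+\lceil\varepsilon d_{t_i}\rceil$. The intervals $[t_i,t_{i+1})$ are \emph{cells}. Consecutive groups of $\lceil L^{0.05}\rceil$ cells are \emph{windows}. The construction stops at the first window endpoint $T$ with $d_T\le2D$.
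\end{defn}
There are at most $L^2$ cells, and $D\le d_T\le2D$. A window $[s,t)$ has length $(1+o(1))d_sL^{-0.9}$.

\subsection{Properties of the selection}
\begin{prop}\label{prop:decay}
W.h.p., for every window $[s,t)$, $\|E_{s,t}\|=o(1)$, and both $\lambda_{\min}(E_{s,t})$ and $\tr E_{s,t}/r$ equal
\[
(1+o(1))\,\frac{\tau_s}{r}\cdot\frac{t-s}{d_s}.
\]
\end{prop}

For a deterministic number $t^*\le M-1$ of steps, put $\Psi_t=[P_t\psi_t,\dots,P_t\psi_{t^*-1}]$.

\begin{prop}\label{prop:rec}
Let $F$ be one of the matrices $H$, $I_M$ and $P_T$. W.h.p., for every window $[s,t)$ with $t\le t^*$,
\[
\|\Psi_s^\dagger F\|_F^2=\|\Psi_t^\dagger F\|_F^2+\frac{1+o(1)}{d_s}\Big(\|(P_s-P_t)F\|_F^2+(t-s)\|\Psi_t^\dagger F\|_F^2\Big).
\]
\end{prop}

\begin{prop}\label{prop:end}
For $t^*=M-1$, w.h.p.\ $\|\Psi_T^\dagger\|_F^2=M^{o(1)}$.
\end{prop}

These propositions are proved in Appendix \ref{app:props}, using the lemmas of Appendix \ref{app:lemmas}.

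\section{Discussion}\label{sec:disc}
\subsection{Why the transition is at $\theta_0=2$}
The propositions have a simple informal reading. When a fraction $y$ of the dimensions remains, a fraction $y^{\theta_0}$ of the noise energy is still unexplained. Energy absorbed at that moment enters the coefficients with weight $y^{-2}$. The gain is therefore $\int_0^1y^{-2}\,d(y^{\theta_0})$, which is finite exactly when $\theta_0>2$. With few measurement vectors, the noise is absorbed before the matrix becomes ill-conditioned. With many, no column correlates well with all of them, and the noise survives too long.

\subsection{Stopping earlier}
By Theorem \ref{thm:path}, stopping after $(1-x)m$ steps keeps the limiting gain below $x^{-2}$ for every $\rho$. The instability is caused entirely by the last $o(m)$ selections.

\subsection{What is not proved}
We determine the total error of the second stage, but not its largest row. This leaves a factor $m^{1+o(1)}$ between the two parts of Corollary \ref{cor:prune}. We expect the exponent in part (b) to be the true one. Condition \eqref{eq:signal} excludes $m$ close to $k$, where false indices may be selected before the support is complete. Finally, the results are asymptotic, and our error terms decay slowly.

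\section{Conclusion}
The second stage of TSMP inverts an ill-conditioned matrix, yet its noise gain stays bounded below $2\ln(n/m)/(1-\ln2)$ measurement vectors. Above that number the gain is an explicit power of $m$, and the columns added to protect against wrong selections can cause a correct support to be lost.

\appendices
\section{Proof of Proposition \ref{prop:first}}\label{app:first}
Here and below we use the following standard bounds \cite{V}. Except with probability $2e^{-y^2/2}$, a $p\times q$ standard Gaussian matrix has norm at most $\sqrt p+\sqrt q+y$ and smallest singular value at least $\sqrt p-\sqrt q-y$. The upper bound holds, up to a constant factor, for independent columns uniform on the sphere of radius $\sqrt p$.

Run the first $k$ steps with only the indices in $\Omega$ allowed. The other columns are independent of this run. Since $r=O(\ln n)$ and $k\le m/2$, w.h.p.\ all their scores along it are at most $C\ln n/m$. It suffices to find a larger score in $\Omega$ at each step.

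For nonempty $\Delta\subseteq\Omega$, let $q=|\Delta|$ and $P=P^\perp_{\mathcal R(\Phi_{\Omega\setminus\Delta})}$. W.h.p.\ $\|W\|\le2\sigma_w\sqrt m$, and the singular values of $\Phi_\Omega$, hence of every $P\Phi_\Delta$, lie in $[\sqrt m/2,2\sqrt m]$. Since $\Phi_\Delta$ is independent of $PW$, a union bound over at most $n^q$ sets of each size also gives w.h.p.
\[
\|\Phi_\Delta^\top PW\|\le C\sigma_w\sqrt{mq\ln n}\quad\text{for all }\Delta .
\]
Choose a unit vector $e$ such that $u=X_0^\Delta e$ has $|u|^2\ge qx_{\min}^2/r$. Put $y=PYe=P\Phi_\Delta u+PWe$. By \eqref{eq:signal}, $|\Phi_\Delta^\top y|\ge m|u|/8$. Also $|y|^2\le8m(|u|^2+\sigma_w^2)$. Some index in $\Delta$ therefore has score at least
\[
\frac{|\Phi_\Delta^\top y|^2}{4mq|y|^2}\ge\frac{c|u|^2}{q(|u|^2+\sigma_w^2)}\ge c\min\Big\{\frac1k,\frac{x_{\min}^2}{r\sigma_w^2}\Big\}\ge cC_0\frac{\ln n}m .
\]
This exceeds $C\ln n/m$ when $C_0$ is large. \hfill$\square$

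\section{Proofs of Theorems \ref{thm:sv}, \ref{thm:main} and \ref{thm:path}}\label{app:main}
\subsection{Reduction to pure noise}
Start the selection from $\Gamma=\Omega$. By Proposition \ref{prop:first}, this changes the outcome with probability $o(1)$. Extend the Gram--Schmidt basis of $\Phi_\Omega$ to an orthonormal basis of $\R^m$ that depends only on $\Phi_\Omega$. In this basis the selected columns and the noise are
\[
\Phi_{\Omega_c}=\begin{bmatrix}R_0&G\\0&\Psi_0\end{bmatrix},\qquad W=\begin{bmatrix}W_0\\Z\end{bmatrix}.
\]
The selection sees only $Z$ and the last $M$ coordinates of the columns. It is the process of Section \ref{sec:noise} with $S=\mathcal R(Z)$. Hence $G$ is standard Gaussian, and $R_0$, $G$, $W_0$ and $(\Psi_0,Z)$ are independent. The errors outside and inside $\Omega$ are, respectively,
\begin{equation}\label{eq:errors}
B=\Psi_0^\dagger Z\qquad\text{and}\qquad R_0^{-1}(W_0-GB).
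\end{equation}
Given $B$, the $k$ rows of $W_0-GB$ are i.i.d.\ $\mathcal N(0,\Lambda)$ with $\Lambda=\sigma_w^2I+B^\top B$. Since $k=o(m)$ and w.h.p.\ $\|R_0^{-1}\|^2\le4/m$, the second error has squared Frobenius norm $o(\tr\Lambda)$ w.h.p. Also $\|Z^\top Z/(M\sigma_w^2)-I\|=o(1)$ w.h.p. Therefore w.h.p.
\begin{equation}\label{eq:reduce}
\G=(1+o(1))\frac Mr\|\Psi_0^\dagger H\|_F^2+o(1).
\end{equation}
The same holds for $\G(x)$ with $t^*=\lfloor(1-x)m\rfloor-k$. The nonzero blocks of $\Phi_{\Omega_c}^\dagger$ are $R_0^{-1}$, $-R_0^{-1}G\Psi_0^\dagger$ and $\Psi_0^\dagger$, so in the same way
\begin{equation}\label{eq:reduce2}
\|\Psi_0^\dagger\|^2\le\|\Phi_{\Omega_c}^\dagger\|^2\le\|\Phi_{\Omega_c}^\dagger\|_F^2\le(1+o(1))\|\Psi_0^\dagger\|_F^2+o(1).
\end{equation}

From now on we assume the conclusions of Propositions \ref{prop:decay}--\ref{prop:end}. Let $0=s_0<\dots<s_J=T$ be the window endpoints and put $y_j=d_{s_j}/M$. Then $(s_{j+1}-s_j)/d_{s_j}=(1+o(1))\ln(y_j/y_{j+1})$ and $y_J=M^{-1+o(1)}$.

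\subsection{Proof of Theorem \ref{thm:sv}}
For $F=I$, Proposition \ref{prop:rec} reads
\[
1+\|\Psi_{s_j}^\dagger\|_F^2=(y_j/y_{j+1})^{1+o(1)}\big(1+\|\Psi_{s_{j+1}}^\dagger\|_F^2\big).
\]
With Proposition \ref{prop:end}, this gives $\|\Psi_0^\dagger\|_F^2=M^{1+o(1)}$. For $F=P_T$ we have $(P_s-P_t)F=0$, so
\[
\|\Psi_0^\dagger P_T\|_F^2=y_J^{-1+o(1)}\|\Psi_T^\dagger\|_F^2=M^{1+o(1)}.
\]
Since $P_T$ has rank at most $2D$, $\|\Psi_0^\dagger\|^2\ge M^{1-o(1)}$. Now apply \eqref{eq:reduce2}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}
Put $g_j=\|P_{s_j}H\|_F^2/r$ and $E_j=E_{s_j,s_{j+1}}$. Write $P_{s_j}H=H_{s_j}Q$. Then $H^\top P_{s_j}H=Q^\top Q$ and $H^\top P_{s_{j+1}}H=Q^\top(I-E_j)Q$. Taking traces and determinants, and using the inequality of arithmetic and geometric means, we get
\[
g_{j+1}\le(1-\lambda_{\min}(E_j))g_j,\qquad g_j\ge\prod_{i<j}\det(I-E_i)^{1/r}.
\]
As $\|E_i\|=o(1)$, we have $\ln\det(I-E_i)=-(1+o(1))\tr E_i$. By Proposition \ref{prop:decay} the two bounds match, and
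\begin{equation}\label{eq:g}
\ln g_j=-(1+o(1))\int_{y_j}^1\frac{\tau(My)}r\,\frac{dy}y,\qquad g_j-g_{j+1}\ge cL^{-0.9}g_j .
\end{equation}
Let $\beta_j=(M/r)\|\Psi_{s_j}^\dagger H\|_F^2$. Proposition \ref{prop:rec} gives
\[
\beta_j=(y_j/y_{j+1})^{1+o(1)}\beta_{j+1}+(1+o(1))(g_j-g_{j+1})/y_j ,
\]
and Proposition \ref{prop:end} gives $\beta_J\le M^{1+o(1)}g_J$. Hence
\begin{equation}\label{eq:sum}
\beta_0=(1+o(1))\sum_{j<J}y_j^{-2+o(1)}(g_j-g_{j+1})+O\big(y_J^{-2+o(1)}g_J\big).
\end{equation}
Fix $x\in(0,1)$. By \eqref{eq:g}, $g_j=y_j^{\theta_0}+o(1)$ for $y_j\ge x/2$. The terms of \eqref{eq:sum} with $y_j\ge x$ form a Stieltjes sum whose mesh tends to zero. Their total converges to
\begin{equation}\label{eq:stieltjes}
\int_x^1y^{-2}\,d(y^{\theta_0})=\theta_0\int_x^1y^{\theta_0-3}\,dy .
\end{equation}

Suppose that $\theta_0>2$. Since $\tau$ is decreasing, \eqref{eq:g} gives $g_j\le y_j^{2+c}$ for all $j$. The terms with $\eta/2<y_j\le\eta$ then total at most $C\eta^{c/2}$. So the terms with $y_j<x$ total at most $Cx^{c/2}$, and the remainder in \eqref{eq:sum} tends to zero. Letting $x\to0$ and using \eqref{eq:reduce} proves (a).

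Suppose that $\theta_0\le2$. Then \eqref{eq:stieltjes} diverges as $x\to0$, so $\beta_0\to\infty$. Write $y_j=M^{-z_j}$. By \eqref{eq:g}, the $j$th term of \eqref{eq:sum} equals
\[
M^{\int_0^{z_j}(2-\theta(z))\,dz+o(1)},
\]
and the remainder is at most this expression with $j=J$. There are at most $L^2$ terms, and the $z_j$ become dense in $[0,1]$. Since $\theta$ is increasing, the largest exponent tends to $\zeta$. This proves (b). \hfill$\square$

\subsection{Proof of Theorem \ref{thm:path}}
Let $s_j$ be the last window endpoint not exceeding $t^*$, so that $y_j\to x$. The columns of $\Psi_{s_j}$ belong to one window. By Lemmas \ref{lem:block} and \ref{lem:clean}, $\beta_j\le C(g_j-g_{j+1})/x=o(1)$. Unrolling the recursion from this index gives the Stieltjes sum with limit \eqref{eq:stieltjes}. \hfill$\square$

\section{Proof of Corollary \ref{cor:prune}}\label{app:prune}
If $x_{\min}>2\|\bar X-X_0\|_F$, every row of $\bar X$ in $\Omega$ is larger than every other row. So (a) follows from Theorem \ref{thm:main}.

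For (b), order $\Omega$ so that $j$ weak rows come last, and use \eqref{eq:errors}. W.h.p.\ $\tr\Lambda=\sigma_w^2m^{\zeta+o(1)}$. The last $j\times j$ diagonal block of $R_0$ is the triangular factor of an $(M+j)\times j$ Gaussian matrix, so it differs from $\sqrt M I$ by a matrix that is bounded in probability. The weak rows of $\bar X$ therefore equal $M^{-1/2}(\xi_i+e_i)$, where the $\xi_i$ are i.i.d.\ $\mathcal N(0,\Lambda)$ given $B$, and w.h.p.\ $|e_i|^2\le m^{-c}\tr\Lambda$. The signal is included in $e_i$.

Some row of $B$ has squared norm at least $\|B\|_F^2/M\ge(1-m^{-c})\tr\Lambda/M$. Up to an event of probability $o(1)$, recovery thus requires $|\xi_i|^2\ge(1-m^{-c})\tr\Lambda$ for all $i\le j$, with a smaller $c$.

The median of a convex function of a Gaussian vector is at most its mean \cite{Kw}, so $\PP(|\xi_i|^2>\tr\Lambda\mid B)\le\frac12$. The top eigenvalue of $\Lambda$ is at least $\tr\Lambda/r$. Conditioning on the other eigencoordinates shows that $|\xi_i|^2/\tr\Lambda\in[1-m^{-c},1]$ has probability at most $C\sqrt{rm^{-c}}=o(1)$. Independence gives the bound $2^{-j}+o(1)$. \hfill$\square$

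\section{Lemmas and their proofs}\label{app:lemmas}
We work in the setting of Section \ref{sec:noise}. Let $\mu_t$ be the score of $\psi_t$ at time $t$, and define
\[
C_t=\{x\in\R^M:|\Pi_tx|^2\ge\mu_t|P_tx|^2\}\ \text{ if }d_t>r,\qquad C_t=\emptyset\ \text{ otherwise}.
\]
A further column lying in $C_t$ would have won step $t$. Put $A_{s,t}=\bigcup_{s\le u<t}C_u$, $A_t=A_{0,t}$ and $A_s^+=A_{s,M-1}$. When we take the $\gamma$-measure of such a set, the run is held fixed and $x$ is an independent test vector.

A column is \emph{free} at time $t$ if it is not among $\psi_0,\dots,\psi_{t-1}$. Let $\mathcal F_t$ record the indices and values of these $t$ selections. They constrain a free column only to lie outside $A_t$. Consequently,
\begin{equation}\label{eq:free}
\text{given $\mathcal F_t$, the free columns are i.i.d.\ with law }\nu_t:=\gamma(\,\cdot\mid A_t^c).
\end{equation}
This is the usual property of stopping sets in stochastic geometry; see, for example, \cite{Z}.

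Call an interval $[s,t)$ \emph{short} if $d_s\ge D$ and $0\le t-s\le2d_sL^{-0.9}$. Let $\mathcal V_s$ be an $\mathcal F_s$-measurable $L^{-2}$-net of the unit sphere of $S_s$, of size at most $(3L^2)^r$.

\begin{lem}\label{lem:typ}
W.h.p.\ $\gamma(A_{M-1})\le2M/N$ and the following statements hold.
\begin{enumerate}[(a)]
\item Let $s\le t$ and $d_t\ge D/2$. Every column $x$ free at time $t$ satisfies $\big||P_tx|^2/d_t-1\big|\le L^{-2}$ and $|P_{S_s+S_t}x|^2\le CL$.
\item Let $d_s\ge D$. At most $d_s/L^2$ columns free at time $s$ satisfy $|\Pi_sx|^2>\tau_s+\sqrt L$.
\item Let $[s,u)$ be short, and let $X$ consist of at most $d_uL^{-1.5}$ columns free at time $u$. All singular values of $P_uX$ are $(1+o(1))\sqrt{d_u}$. If each of these columns satisfies $|\Pi_ux|^2\ge\tau_u-L^{0.8}$, then also
\[
\|(P_s-P_u)X\|^2+\|\Pi_uX\|^2\le Cd_uL^{-0.7}.
\]
\item Let $d_s\ge D$ and $s<t\le M-1$. Let $f=1$, or $f(x)=\mathbf 1\{|\langle v,x\rangle|\le y\}$ with $v\in\mathcal V_s$ and $y\in L^{-1}\mathbb Z\cap[0,L]$. Then
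\[
\sum_{s\le u<t}f(\psi_u)=N\int_{A_t\setminus A_s}f\,d\gamma+O(d_s/L).
\]
\end{enumerate}
\end{lem}
\begin{proof}
For $d_u>r$, put $N_u=N-u$ and $U_u=\nu_u(C_u)$. Given $\mathcal F_u$, $U_u$ is the minimum of $N_u$ independent uniform variables, so $\PP(N_uU_u>y\mid\mathcal F_u)\le e^{-y}$. Hence w.h.p.\ $\gamma(A_{M-1})\le\sum_uU_u\le2M/N$. In (a)--(c) we may therefore condition on a history for which the law \eqref{eq:free} is at most $2\gamma$.

Part (a) follows from chi-square tail bounds and a union bound, since $d_tL^{-4}\ge L^2/2$ and $\dim(S_s+S_t)\le2r$. The count in (b) is binomial with mean at most $2d_se^{-c\sqrt L}$, by \eqref{eq:tail}. It exceeds $d_s/L^2$ with probability at most $e^{-d_s/L^2}$.

For (c), put $d=d_u$ and $b_0=\lfloor dL^{-1.5}\rfloor$. The number of sets and the density factor $2^{b_0}$ together cost $\exp(CdL^{-0.5})$. Under $\gamma$, a singular value deviates from $\sqrt d$ by more than $\sqrt dL^{-0.2}$ with probability at most $2\exp(-cdL^{-0.4})$. This proves the first claim. For the second, the condition on a column has $\gamma$-measure at most $p=(d/N)\exp(L^{0.8}/2)$, and
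\[
\sum_{1\le j\le b_0}\binom Nj(2p)^j\le b_0(2eNp/b_0)^{b_0}\le\exp(dL^{-0.7}).
\]
Under $\gamma$, both $(P_s-P_u)x$ and $\sqrt r\,\Pi_ux/|\Pi_ux|$ are independent of $|\Pi_ux|$. For a fixed set of columns, these vectors form two matrices whose dimensions are at most $dL^{-0.7}$. Their squared norms are at most $CdL^{-0.7}$, except with probability $\exp(-3dL^{-0.7})$. The claim follows from a union bound, since $|\Pi_ux|^2\le Cr$ by (a).

For (d), let $U(x)$ be the $\nu_u$-measure of the set of vectors whose score is at least that of $x$. Given $\mathcal F_u$, the selected column has density $N_u(1-U)^{N_u-1}$ with respect to $\nu_u$, and $\PP(x\in C_u\mid\mathcal F_u)=(1-U(x))^{N_u}$. Hence the variables
\[
f(\psi_u)(1-U_u)-N_u\int_{C_u}f\,d\nu_u\qquad(u\ge s,\ d_u>r)
\]
are martingale differences. They are bounded in absolute value by $1+N_uU_u$, so they have uniformly exponential tails. By Bernstein's inequality, their sum over $u<t$ exceeds $d_s/L$ in absolute value with probability at most $2\exp(-cd_s/L^2)$. There are $\exp(O(L\ln L))$ choices of $(s,t,f)$. Finally,
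\[
N_u\int_{C_u}f\,d\nu_u=(1+O(M/N))N\int_{A_{u+1}\setminus A_u}f\,d\gamma,
\]
and the steps with $d_u\le r$ contribute at most $r$ to the left side of (d).
\end{proof}

\emph{For the rest of this appendix we fix a run that satisfies Lemma \ref{lem:typ}.} Let $\mathcal X$ be the set of $x$ such that $\big||P_ux|^2/d_u-1\big|>L^{-2}$ for some $u$ with $d_u\ge D/2$. Then $\gamma(\mathcal X)\le N^{-2}$.

Let $s\le t$ and $d_t\ge D/2$. For $v\in S_s$ we have $\Pi_tv=P_tv$, and so $\Pi_sP_t=\Pi_s\Pi_t$. This gives $|\Pi_sq_u|^2\le|\Pi_uq_u|^2=\mu_u$ for $u\ge s$. Since $S_s$ and $S_t$ have the same dimension, Lemma \ref{lem:typ}(a) yields
\begin{equation}\label{eq:move}
\|\Pi_s-\Pi_t\|^2=\|E_{s,t}\|\le\tr E_{s,t}\le\sum_{s\le u<t}\mu_u\le CL\frac{t-s}{d_t}.
\end{equation}

\begin{lem}\label{lem:doob}
If $[s,t)$ is short and $|y-\tau_s|\le\sqrt L$, then $\gamma(\max_{s\le u<t}|\Pi_ux|^2\ge y)\le L^2e^{-h(y)}$.
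\end{lem}
\begin{proof}
Cut the interval into at most $CL^{1.1}$ pieces of length at most $d_s/L^2$. On a piece starting at $s'$, put $\xi_u=H_{s'}^\top P_ux$. By \eqref{eq:move},
\[
|\Pi_ux|^2=\xi_u^\top(I-E_{s',u})^{-1}\xi_u\le(1+C/L)|\xi_u|^2 .
\]
Under $\gamma$, $\xi_u$ is a martingale as $u$ decreases, and $|\xi_{s'}|^2\sim\chi_r^2$. Doob's inequality for $e^{\lambda|\xi_u|^2}$, with the optimal $\lambda$, bounds the measure for one piece by $e^{-h(y-C)}\le Ce^{-h(y)}$.
\end{proof}

Call a time $s$ \emph{clean} if
\[
N\gamma(A_s^+)\le2d_s\qquad\text{and}\qquad N\gamma(A_s\cap A_s^+)\le2\varepsilon d_s .
\]
The second condition says that the past has used up few of the columns that the future could select. In Lemmas \ref{lem:block}--\ref{lem:contract}, $s$ is clean and $[s,t)$ is a cell or a window. We write $d=d_s$, $\tau=\tau_s$, $b=t-s$, $E=E_{s,t}$ and $X=[\psi_s,\dots,\psi_{t-1}]$.

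\begin{lem}\label{lem:block}
We have $\mu_ud_u\ge\tau-C\ln L$ for $s\le u<t$. All singular values of $P_sX$ are $(1+o(1))\sqrt d$. Moreover $\|E\|=o(1)$ and $\tr E\le(1+o(1))\tau b/d$.
\end{lem}
\begin{proof}
Since $s$ is clean,
\[
\PP\big(\chi_r^2\ge\mu_ud_u(1+L^{-2})\big)\le\gamma(C_u)+\gamma(\mathcal X)\le3d/N .
\]
The lower bound in \eqref{eq:tail} gives the first claim.

Cut $[s,t)$ into at most $CL^{0.6}$ blocks of length at most $d_tL^{-1.5}$. Let $u'$ lie in the block starting at $u$. By \eqref{eq:move} and Lemma \ref{lem:typ}(a), $|(\Pi_u-\Pi_{u'})\psi_{u'}|\le CL^{1/4}$. With the first claim, this gives $|\Pi_u\psi_{u'}|^2\ge\tau-CL^{3/4}$. So all of Lemma \ref{lem:typ}(c) applies to each block.

In the basis $q_s,\dots,q_{t-1}$, the matrix $P_sX$ is an upper triangular matrix $R$. Its diagonal blocks have singular values $(1+o(1))\sqrt d$. Summing over block columns, the rest of $R$ has squared norm at most $CL^{0.6}\cdot dL^{-0.7}=o(d)$. This proves the second claim.

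Since $\Pi_s=\Pi_s(P_s-P_u)+\Pi_s\Pi_u$, the same summation gives $\|\Pi_sX\|^2=o(d)$. By Lemma \ref{lem:typ}(a) and (b), $\|\Pi_sX\|_F^2\le b(\tau+\sqrt L)+Cd/L=(1+o(1))\tau b$. The last two claims follow from $E=H_s^\top X(R^\top R)^{-1}X^\top H_s$.
\end{proof}

The next lemma says that a direction which is being absorbed too slowly must be well represented among the vectors that can be selected.

\begin{lem}\label{lem:iso}
Let $v\in S_s$ be a unit vector with $|v-P_tv|^2\le\tau b/(rd)$, and let $\pi=\mathcal N(0,\tau/r)$. Then, uniformly in $y\ge0$,
\[
\gamma\big(|\langle v,x\rangle|\le y\ \big|\ A_{s,t}\big)\le\pi([-y,y])+o(1).
\]
\end{lem}
\begin{proof}
Write $A=A_{s,t}$. By Lemma \ref{lem:typ}(d), $\gamma(A)\ge c\varepsilon d/N$. For $x\in A$, let $u=u(x)$ be the \emph{last} time in $[s,t)$ with $x\in C_u$. Call $x$ regular if $x\notin\mathcal X$ and
\[
|\Pi_ux|^2\le\tau+\sqrt L,\qquad|\langle v-P_uv,x\rangle|\le L^{-0.1},\qquad|\Pi_s(I-P_u)x|\le L^{1/4}.
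\]
By Lemma \ref{lem:doob}, the first inequality fails on a set of measure at most $L^2e^{-c\sqrt L}d/N$. The event $\{u(x)=u\}$ depends only on $P_ux$, so $(I-P_u)x$ keeps its Gaussian law given this event. The other two quantities then have second moments at most $CL^{-0.9}$ and $\tr E_{s,u}\le CL^{0.1}$. Hence the regular points have measure $(1-o(1))\gamma(A)$.

For regular $x$, Lemma \ref{lem:block} and the identity
$\Pi_sx-\Pi_ux=\Pi_s(I-P_u)x+(\Pi_s-\Pi_u)\Pi_ux$ give
\begin{equation}\label{eq:regular}
|\Pi_ux|^2=(1+o(1))\tau,\qquad|\Pi_sx-\Pi_ux|=o(\sqrt\tau).
\end{equation}

Fix $K>0$ and $\delta\in(0,1)$. Let $z,\tilde z\in[-K,K]$ and put $g=\tilde z^2-z^2-\delta$. For a regular point $x=zv+x'$ with $x'\perp v$, define
\[
\tilde x=\tilde zv+x'-\frac g{2\tau}\Pi_sx' .
\]
We claim that $\tilde x\in A$. We have $\Pi_uv=P_uv$, $\langle P_uv,x\rangle=z+o(1)$ and $|P_uv|=1-o(1)$. The last term of $\tilde x$ has norm $O(L^{-1/2})$. Expanding the square and using \eqref{eq:regular},
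\[
|\Pi_u\tilde x|^2-|\Pi_ux|^2=2(\tilde z-z)z+(\tilde z-z)^2-g+o(1)=\delta+o(1).
\]
On the other hand $|\tilde x-x|=O(1)$, so $\mu_u(|P_u\tilde x|^2-|P_ux|^2)=O(L/\sqrt d)=o(1)$. Thus $\tilde x\in C_u$, as claimed.

The linear map $x'\mapsto x'-\frac g{2\tau}\Pi_sx'$ of $v^\perp$ has determinant $(1-g/(2\tau))^{r-1}=e^{-gr/(2\tau)+o(1)}$. At regular points it multiplies the Gaussian density by $e^{g/2+o(1)}$, by \eqref{eq:regular}. So the section of $A$ at $\tilde z$ has Gaussian measure at least $e^{g(1-r/\tau)/2-o(1)}$ times that of the regular part of the section at $z$.

Let $p$ be the density of $\langle v,x\rangle$ under $\gamma(\,\cdot\mid A)$, and let $p_0\le p$ be the part due to regular points. Write $\pi(z)$ for the density of $\pi$. After including the factor $e^{-(\tilde z^2-z^2)/2}$, we have shown that for large $M$
\[
\frac{p(\tilde z)}{\pi(\tilde z)}\ge e^{-\delta}\,\frac{p_0(z)}{\pi(z)}\qquad(|z|,|\tilde z|\le K).
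\]
Integrating against $\pi(\tilde z)\,d\tilde z$ gives $p_0(z)\le e^\delta\pi(z)/\pi([-K,K])$ for $|z|\le K$. Since $\int(p-p_0)=o(1)$ and $\tau/r$ is bounded, the lemma follows on letting $\delta\to0$ and $K\to\infty$.
\end{proof}

\begin{lem}\label{lem:contract}
For a cell, $\lambda_{\min}(E)\ge c\varepsilon$. For a window, $\lambda_{\min}(E)\ge(1-o(1))\tau b/(rd)$.
\end{lem}
\begin{proof}
We must bound $|v-P_tv|^2$ from below for unit vectors $v\in S_s$. Since $L^{-2}=o(\varepsilon)$, it suffices to consider $v\in\mathcal V_s$. We may assume that Lemma \ref{lem:iso} applies, as otherwise the bound already holds. Since $s$ is clean, Lemma \ref{lem:typ}(d) gives $N\gamma(A_{s,t})\le b+2\varepsilon d+o(b)$. Applying Lemma \ref{lem:typ}(d) again, for $y$ in its grid,
\[
\#\{u\in[s,t):|\langle v,\psi_u\rangle|\le y\}\le(b+2\varepsilon d)\,\pi([-y,y])+o(b).
\]
For a cell, $b+2\varepsilon d\le3b$, and the right side is below $b/2$ when $y$ is close to $0.1$. Hence $|X^\top v|^2\ge cb$. For a window, $\varepsilon d=o(b)$, and integrating the tail gives $|X^\top v|^2\ge(\tau/r-o(1))b$. Finally, $v-P_tv$ is the projection of $v$ onto $\mathcal R(P_sX)$. Thus $|v-P_tv|^2\ge|X^\top v|^2/\|P_sX\|^2$, and Lemma \ref{lem:block} completes the proof.
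\end{proof}

It remains to show that the cell endpoints are clean. We use Nelson's hypercontractive inequality \cite{N} in the following form. Suppose that the sets $\mathcal B$ and $\mathcal B'$ depend only on the projections of $x$ onto subspaces $U$ and $U'$, respectively, and that $\|P_{U'}P_U\|\le\varrho\le1$. Then
\begin{equation}\label{eq:nelson}
\gamma(\mathcal B\cap\mathcal B')\le\big(\gamma(\mathcal B)\gamma(\mathcal B')\big)^{1/(1+\varrho)}.
\end{equation}

\begin{lem}\label{lem:clean}
Every cell endpoint $t_j\le T$ is clean.
\end{lem}
\begin{proof}
Time $0$ is clean by Lemma \ref{lem:typ}. Suppose that $t_0,\dots,t_{j-1}$ are clean. Put $d=d_{t_j}$, $A^+=A_{t_j}^+$ and $\alpha=\max\{\gamma(A^+),d/N\}$. The set $A^+$ depends only on $P_{t_j}x$.

Fix $i\le j-2$ and put $\omega=\ln(d_{t_i}/d)$, so that $\varepsilon\le\omega\le4(j-i-1)\varepsilon$. By Lemmas \ref{lem:block} and \ref{lem:doob}, $A_{t_i,t_{i+1}}\subseteq\mathcal B\cup\mathcal X$, where
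\[
\mathcal B=\Big\{\max_{t_i\le u<t_{i+1}}|\Pi_ux|^2\ge\tau_{t_i}-C\ln L\Big\},\qquad\gamma(\mathcal B)\le L^Ce^\omega d/N .
\]
The set $\mathcal B$ depends only on the projection onto the sum $U$ of the spaces $S_u$ in this cell. The map $P_{t_{i+1}}$ sends $U$ into $S_{t_{i+1}}$. By Lemma \ref{lem:contract}, each of the next $j-i-1$ cells multiplies squared lengths in this image by at most $1-c\varepsilon$. Hence $\|P_{t_j}P_U\|\le\varrho:=e^{-c\omega}$. By \eqref{eq:nelson} and $\alpha\ge d/N$,
\[
\gamma(\mathcal B\cap A^+)\le L^C\alpha\exp\Big(-\frac{(1-\varrho)\ln(N/d)-\omega}{1+\varrho}\Big).
\]
For $\omega\le\sqrt L$, the numerator is at least $cL\min\{\omega,1\}\ge cL^{0.05}$. For $\omega>\sqrt L$, it equals $\ln(N/d_{t_i})-o(1)\ge cL$. Summing over at most $L^2$ cells gives
\[
\gamma(A_{t_{j-1}}\cap A^+)=o(\varepsilon\alpha).
\]
By Lemma \ref{lem:typ}(d),
\[
N\gamma(A_{M-1}\setminus A_{t_{j-1}})=(1+o(1))d,\qquad N\gamma(A_{t_j}\setminus A_{t_{j-1}})=(1+o(1))\varepsilon d .
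\]
The first identity gives $\alpha\le(1+o(1))d/N+o(\alpha)$, so $\alpha\le2d/N$. The second then gives $N\gamma(A_{t_j}\cap A^+)\le2\varepsilon d$. None of the constants depends on $j$.
\end{proof}

\section{Proofs of the propositions}\label{app:props}
\begin{proof}[Proof of Proposition \ref{prop:decay}]
Combine Lemmas \ref{lem:block}, \ref{lem:contract} and \ref{lem:clean} with $\lambda_{\min}(E)\le\tr E/r$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rec}]
Fix a window $[s,t)$. Put $b=t-s$, $d=d_s$ and $Q=[q_s,\dots,q_{t-1}]$, and let
\[
R=Q^\top[\psi_s,\dots,\psi_{t-1}],\qquad\Xi=Q^\top[\psi_t,\dots,\psi_{t^*-1}],\qquad B=\Psi_t^\dagger F .
\]
Back substitution gives
\[
\Psi_s^\dagger F=\begin{bmatrix}R^{-1}(Q^\top F-\Xi B)\\B\end{bmatrix}.
\]
By Lemmas \ref{lem:block} and \ref{lem:clean}, the singular values of $R$ are $(1+o(1))\sqrt d$. It therefore suffices to show that w.h.p., in every window,
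\begin{equation}\label{eq:conc}
\big|\,\|Q^\top F-\Xi B\|_F-V\big|\le L^{-0.01}V,\qquad V^2:=\|Q^\top F\|_F^2+b\|B\|_F^2 .
\end{equation}

Condition on $\mathcal F_t$. We compare the true continuation with a \emph{fresh} one, in which the free columns have law $\gamma$ instead of $\nu_t$. The later selections, $B$ and $Q^\top F$ depend on the free columns only through their images under $P_t$. So in the fresh continuation $\Xi$ is a standard Gaussian matrix independent of $B$ and $Q^\top F$. As a function of $\Xi$, the norm in \eqref{eq:conc} has mean square $V^2$ and Lipschitz constant at most $V/\sqrt b$. By Gaussian concentration, \eqref{eq:conc} fails in the fresh continuation with probability at most $2\exp(-cbL^{-0.02})\le2\exp(-cdL^{-0.92})$.

Put $p=\gamma(A_t)$, $p'=\gamma(A_t^+)$ and $p''=\gamma(A_t\cap A_t^+)$. Given $\mathcal F_t$, the last two are functions of the sequence $(\psi_t,\dots,\psi_{M-2})$. To obtain the density of this sequence in either continuation, integrate out the $N-M+1$ columns that are never selected. Each of them must avoid $A_t^+$. The ratio of the true density to the fresh density is thus at most
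\[
(1-p)^{-d}\left(\frac{1-p-p'+p''}{(1-p)(1-p')}\right)^{N-M+1}.
\]
If $t$ is clean and $p\le2M/N$, this is at most $\exp(2dp+2Np'')\le\exp(CdL^{-0.95})$. So the true probability that these two conditions hold and \eqref{eq:conc} fails is at most $2\exp(CdL^{-0.95}-cdL^{-0.92})$. The sum of these bounds over all windows tends to zero. The two conditions hold w.h.p.\ for all windows, by Lemmas \ref{lem:typ} and \ref{lem:clean}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:end}]
By Lemma \ref{lem:typ}(a), $\|\Psi_T^\dagger\|_F^2\ge|P_T\psi_T|^{-2}\ge1/(4D)$. For the upper bound, let $R_u$ be the triangular factor of $[P_T\psi_T,\dots,P_T\psi_{u-1}]$, and put $K_u=1+\|R_u^{-1}\|_F^2$, with $K_T=1$. Let $w(x)$ be the coordinates of $x$ along $q_T,\dots,q_{u-1}$. Then
\[
K_{u+1}=K_u+\frac{1+|R_u^{-1}w(\psi_u)|^2}{|P_u\psi_u|^2}.
\]
Call $x$ bad at time $u$ if
\[
|R_u^{-1}w(x)|^2>CK_u\ln D\qquad\text{or}\qquad|P_ux|^2<e^{-1}d_uD^{-6/d_u}.
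\]
By Gaussian concentration and $\PP(\chi_d^2\le yd)\le(ey)^{d/2}$, the bad set has $\gamma$-measure at most $2D^{-3}$. Under $\gamma$ it is independent of the direction of $P_ux$, and hence of the score.

Condition on $\mathcal F_u$ with $\nu_u\le2\gamma$. If $d_u>r$, let $C_u^*$ be the upper level set of the score that has $\gamma$-measure $4D/N$. The probability that some free column is bad and lies in $C_u^*$ is at most $2N\cdot(4D/N)\cdot2D^{-3}=16D^{-2}$. When $T$ is clean, $\gamma(C_u)\le4D/N$, and so $\psi_u\in C_u^*$. If $d_u\le r$, then $\psi_u$ has law $\nu_u$ and is bad with probability at most $4D^{-3}$.

There are at most $2D$ steps after time $T$, so w.h.p.\ no selected column is bad. In that case
\[
\ln\frac{K_{u+1}}{K_u}\le\ln\Big(1+\frac{CD^{6/d_u}\ln D}{d_u}\Big)\le\frac{C\ln D}{d_u}.
\]
Summing gives $\ln K_{M-1}\le C\ln^2D=o(\ln M)$.
\end{proof}

\end{document}
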